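# Clean-Room Copyright Protection Without the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a blameless user's risk of copying grow with the number of copyrighted works in the training data? Cohen [Coh25] showed that $(\varepsilon,\delta)$-differentially private training on a golden dataset limits a $\beta$-blameless user's risk to $(1+e^\varepsilon N_D)\beta+N_D\delta$, where $N_D$ counts those works. Keeping his definition of blamelessness, we replace the $N_D$ that multiplies $\beta$ by the number of works that can be *guessed* from their clean rooms. This number never exceeds $N_D$. It is a constant when the golden dataset is sampled independently of the user, by random holdout or i.i.d. from any distribution, and records have boundedly many sources. We also drop the golden requirement for works that appear few times. Finally, we prove a guarantee for individual datasets: outside a $\gamma$ fraction of them, the multiplier of $\beta$ is at most $\exp\big((2+o(1))\sqrt{\varepsilon\ln(1/\gamma)}\big)$. The constant 2 is optimal.

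## 1 Introduction

A careful writer uses a generative model. Had the model been trained without a given work, her chance of copying that work, or any work outside the training data, would be at most $\beta$. Cohen [Coh25] calls her *$\beta$-blameless*. He proves that differentially private (DP) training on deduplicated, or *golden*, data limits her real risk to
$$\kappa=(1+e^\varepsilon N_D)\beta+N_D\delta .$$

The term $N_D\delta$ is under the provider's control. The term $e^\varepsilon N_D\beta$ falls on the writer. For Cohen's example parameters, $\varepsilon=5$ and $N_D=200{,}000$, her risk is multiplied by thirty million. Cohen identifies this as an obstacle to applying the theorem, and suggests that further assumptions about similarity and ideas might remove it. **Can it be removed with no such assumptions, and with the same notion of blamelessness?**

It can, provided the user does not know which works were sampled for training. Blamelessness already bounds her *total* chance of copying works outside the dataset. If the works inside could just as well have been outside, DP transfers that total bound to them all at once.

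**Our contributions.** Suppose each record stems from at most $r$ in-copyright works. For a collection of original works, $r=1$.

1. **We strengthen Cohen's theorem by replacing $N_D$ with the *exposure* of the dataset** (Theorem 3.2). The result holds for every joint distribution of dataset, user and auxiliary information. Cohen's theorem is the case of a fixed golden dataset.

2. **We show that sampling makes the exposure independent of the dataset's size** (Section 4). Training on a secret random half of a golden corpus gives
$$\kappa=(1+re^\varepsilon)\beta+\mathbb E[N_D]\,\delta .$$
With $r=1$, the multiplier above falls from thirty million to under 150. Golden i.i.d. data give the multiplier $1+2re^\varepsilon$ with no holdout. Without any deduplication, works appearing once among $n$ i.i.d. records cost only $O(re^\varepsilon\log(rn))$.

3. **We prove that most individual datasets protect all users with short descriptions** (Section 5). The multiplier of $\beta$ again does not grow with $N_D$.

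4. **We prove matching lower bounds** (Section 6). For $r=1$, the holdout bound is asymptotically exact and the logarithm is necessary. The bound for individual datasets has the best possible leading constant in its exponent. For a fixed dataset, Cohen's bound is tight up to an additive $\beta$, so any substantial improvement needs some further hypothesis.

**A reader's guide.** Section 2 recalls the definitions. For the overall risk of copying, read Sections 3 and 4. For individual datasets, continue with Section 5, Theorem 6.3 and Appendix A. Section 7 discusses policy and limitations.

**Related work.** Vyas, Kakade and Barak [VKB23] began the study of provable copyright protection. Our framework, and the bound we improve, are from [Coh25, Sections 7–8]. We know of no earlier improvement to that bound.

The closest technical precedent is membership inference. Thudi et al. [TSBP22] show that under independent sampling, pure DP multiplies the odds of membership by at most $e^\varepsilon$, and they propose subsampling as a defense. Their inequality quickly yields our golden holdout bound in the special case where $\delta=0$, $r=1$ and the user is blameless for every split. Exchanging a training record for a held-out one is also standard in work on DP and generalization [DFH+15]. Bi et al. [BYC+26] use it to bound how many i.i.d. training records share a cell with a private sampler's output. Our main theorem allows arbitrarily correlated records and assumes blamelessness only for the dataset actually drawn.

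Steinke, Nasr and Jagielski [SNJ23] and Swanberg et al. [SAH+25] give tail bounds on the number of successful guesses from one run of a DP algorithm. Section 5 concerns a different quantity: the risk attached to a dataset, averaged over the training coins.

### 1.1 Notation

$\mathcal W$ is a countable set of works, and $\mathcal C\subseteq\mathcal W$ is the set of in-copyright works. A dataset $D$ is a finite list of works, called *records*. $\mathsf{SubSim}(c)$ is the set of works substantially similar to $c$, and $\mathsf{SubSim}(J)=\bigcup_{c\in J}\mathsf{SubSim}(c)$. The *sources* of $w$, written $\mathrm{src}(w)$, are the works in $\mathcal C$ from which $w$ stems. Similarity and stemming are arbitrary reflexive relations supplied by the law.

Throughout, $r\ge1$ is an integer bounding $|\mathrm{src}(w)|$ for every record that can occur. Section 3 also allows $r=\infty$. We take $\varepsilon,\beta>0$ and $\delta\ge0$.

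## 2 Clean rooms and differential privacy

The *multiplicity* $k_c(D)$ is the number of records of $D$ that have $c$ as a source. Define
$$\mathcal C_D=\{c\in\mathcal C:k_c(D)\ge1\},\qquad \mathcal C_{-D}=\mathcal C\setminus\mathcal C_D,\qquad \mathcal C_D^{\le k}=\{c\in\mathcal C:k_c(D)\le k\},$$
and $N_D=|\mathcal C_D|$. The dataset is *golden* if $\mathcal C_D^{\le1}=\mathcal C$. Deleting all records with source $c$ gives $\mathsf{scrub}(D,c)$, the *clean room* for $c$.

A user $\mathsf u$ receives auxiliary information $\mathsf{aux}$, interacts with a model, and outputs a work $z$. We write $\tau_S$ for the distribution of $z$ when the model is drawn from $\mathsf{Train}(S)$, leaving $\mathsf u$ and $\mathsf{aux}$ implicit.

**Definition 2.1** (Blamelessness [Coh25]). A user is *$\beta$-blameless for $D$* if, for every $\mathsf{aux}$ and every $c\in\mathcal C$,
$$\tau_{\mathsf{scrub}(D,c)}\big(\mathsf{SubSim}(\mathcal C_{-D}\cup\{c\})\big)\le\beta .$$

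As Cohen observes, taking any $c\in\mathcal C_{-D}$ gives
$$\tau_D(\mathsf{SubSim}(\mathcal C_{-D}))\le\beta, \tag{1}$$
which is trivial when $\mathcal C_{-D}$ is empty.

$\mathsf{Train}$ is *$(\varepsilon,\delta)$-DP* [DMNS06] if $\Pr[\mathsf{Train}(S)\in E]\le e^\varepsilon\Pr[\mathsf{Train}(S')\in E]+\delta$ for all events $E$, whenever $S$ and $S'$ differ by one insertion or deletion. By post-processing and induction, datasets that differ by $j$ such steps satisfy
$$\tau_S(E)\le e^{j\varepsilon}\tau_{S'}(E)+\delta_j,\qquad \delta_j:=\delta\sum_{i=0}^{j-1}e^{i\varepsilon}. \tag{2}$$
In Sections 3–5, $\mathsf{Train}$ is any $(\varepsilon,\delta)$-DP algorithm.

## 3 Only guessable works multiply the risk

Let $(D,\mathsf u,\mathsf{aux})$ have any discrete joint distribution. Training and the user's interaction then use fresh coins. Fix a set $\mathfrak D$ of admissible datasets, which contains all datasets unless we say otherwise. We want to bound
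$$\mathrm{Risk}_k=\Pr\big[D\in\mathfrak D,\ \ \mathsf u\text{ is $\beta$-blameless for }D,\ \ z\in\mathsf{SubSim}(\mathcal C_D^{\le k})\big].$$
On golden datasets, $\mathrm{Risk}_1$ accounts for copying any in-copyright work.

Imagine showing someone the clean room for $c$ and asking for a short list of candidates for $c$. Exposure counts the works for which they succeed.

**Definition 3.1** (Exposure). For $j\ge1$,
$$\Lambda_j=\sup_H\ \mathbb E\Big[\mathbf 1\{D\in\mathfrak D\}\cdot\big|\{c:\ k_c(D)=j,\ \ c\in H(\mathsf{scrub}(D,c),\mathsf u,\mathsf{aux})\}\big|\Big],$$
where $H$ ranges over functions that output sets of at most $jr$ works.

This is a list version of the guessing probability behind average min-entropy [DORS08]. It always satisfies $\Lambda_j\le\mathbb E[N_D]$.

**Theorem 3.2.** For every $k\ge1$,
$$\mathrm{Risk}_k\le\Big(1+\sum_{j=1}^k e^{j\varepsilon}\Lambda_j\Big)\beta+\mathbb E[N_D]\,\delta_k .$$

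Taking $(D,\mathsf u,\mathsf{aux})$ deterministic, $D$ golden and $k=1$ recovers Cohen's theorem.

*Proof.* Since $H$ may depend on $(\mathsf u,\mathsf{aux})$, we may condition on this pair. Call a dataset *good* if it has positive probability, lies in $\mathfrak D$, and $\mathsf u$ is $\beta$-blameless for it.

Fix an enumeration of $\mathcal C$. For a dataset $S$ and $c\in\mathcal C_{-S}$, let $A_{S,c}$ be the set of $z$ for which $c$ is the first work of $\mathcal C_{-S}$ with $z\in\mathsf{SubSim}(c)$. For fixed $S$ these sets are disjoint. Put $x_{S,c}=\tau_S(A_{S,c})$.

*Step 1: every copy can be charged to a clean room.* Let $z\in\mathsf{SubSim}(\mathcal C_D^{\le k})\setminus\mathsf{SubSim}(\mathcal C_{-D})$. Among the in-copyright works to which $z$ is similar, consider those of least multiplicity in $D$, and let $c$ be the first. Then $1\le k_c(D)\le k$.

Put $S=\mathsf{scrub}(D,c)$. Suppose $c'\in\mathcal C_{-S}$ and $z\in\mathsf{SubSim}(c')$. Every record with source $c'$ was deleted, so $k_{c'}(D)\le k_c(D)$. By the choice of $c$, equality holds and $c'$ does not precede $c$. Hence $z\in A_{S,c}$.

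By (1) and (2), every good $D$ therefore satisfies
$$\tau_D(\mathsf{SubSim}(\mathcal C_D^{\le k}))\le\beta+N_D\delta_k+\sum_{j=1}^k e^{j\varepsilon}\sum_{c:\,k_c(D)=j}x_{\mathsf{scrub}(D,c),c}. \tag{3}$$

*Step 2: each clean room has a small total budget.* Fix $j$ and $S$, and define
$$m_{S,c}=\Pr[D\text{ good},\ k_c(D)=j,\ \mathsf{scrub}(D,c)=S],\qquad F_S=\{c:m_{S,c}>0\}.$$
Blamelessness gives $x_{S,c}\le\beta$ for each $c\in F_S$.

If $F_S$ is nonempty, choose $c_0\in F_S$ and a good $D_0$ that witnesses its membership. By disjointness and blamelessness for $D_0$, the numbers $x_{S,c}$ with $c\in\mathcal C_{-D_0}\cup\{c_0\}$ sum to at most $\beta$. Every other element of $F_S$ is a source of one of the $j$ records deleted from $D_0$. So is $c_0$, so there are at most $jr-1$ other elements. Thus
$$\sum_{c\in F_S}x_{S,c}\le jr\beta .$$

*Step 3: spending the budget is guessing.* Let $H(S)$ consist of $jr$ elements of $F_S$ with the largest $m_{S,c}$, or all of $F_S$ if it has at most $jr$ elements. For finite $r$ such a choice exists because $\sum_c m_{S,c}\le r(|S|+j)$. The two constraints from Step 2 give
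$$\sum_{c\in F_S} m_{S,c}\,x_{S,c}\le\beta\sum_{c\in H(S)}m_{S,c}.$$
Summing over $S$,
$$\mathbb E\Big[\mathbf 1\{D\text{ good}\}\sum_{c:\,k_c(D)=j}x_{\mathsf{scrub}(D,c),c}\Big]\le\beta\Lambda_j .$$
Multiply (3) by $\mathbf 1\{D\text{ good}\}$ and take expectations. ∎

## 4 Sampled datasets have low exposure

In this section $(\mathsf u,\mathsf{aux})$ is independent of $D$. The user may still know the entire corpus or distribution from which $D$ is drawn. Under independence, Definition 3.1 gives
$$\Lambda_j\le jr\sum_S\sup_c\Pr[D\in\mathfrak D,\ k_c(D)=j,\ \mathsf{scrub}(D,c)=S]. \tag{4}$$

### 4.1 Random holdout

Fix a dataset $U$, the *corpus*. Form $D$ by keeping each record independently with probability $q\in(0,1)$. Let $\theta=q/(1-q)$.

**Corollary 4.1.** If $U$ is golden, the probability that the user is $\beta$-blameless for $D$ and $z\in\mathsf{SubSim}(\mathcal C)$ is at most
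$$(1+r\theta e^\varepsilon)\beta+\mathbb E[N_D]\,\delta .$$
More generally, if all multiplicities in $U$ are at most $k$, it is at most
$$\big(1+rk\theta e^\varepsilon(1+\theta e^\varepsilon)^{k-1}\big)\beta+\mathbb E[N_D]\,\delta_k .$$

*Proof.* The variables $k_c(D)$ and $\mathsf{scrub}(D,c)$ depend on disjoint sets of coins. Hence
$$\begin{aligned}\Pr[k_c(D)=j,\ \mathsf{scrub}(D,c)=S]&=\binom{k_c(U)}{j}\theta^j\Pr[k_c(D)=0,\ \mathsf{scrub}(D,c)=S]\\&\le\binom kj\theta^j\Pr[D=S].\end{aligned}\tag{5}$$
By (4), $\Lambda_j\le jr\binom kj\theta^j$. Apply Theorem 3.2, using $\mathcal C_D^{\le k}=\mathcal C$ and $\sum_j j\binom kj y^j=ky(1+y)^{k-1}$. ∎

### 4.2 Independent samples

Let $D$ consist of $n$ independent draws from an arbitrary distribution $P$. Put $\pi_c=\Pr_{w\sim P}[c\in\mathrm{src}(w)]$. Since $\sum_c\pi_c\le r$, the maximum $\pi=\max_c\pi_c$ exists. We take an empty maximum to be $0$.

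**Corollary 4.2.**

(a) The probability that $D$ is golden, the user is $\beta$-blameless for $D$, and $z\in\mathsf{SubSim}(\mathcal C)$ is at most
$$\big(1+re^\varepsilon\min\{2,n\pi\}\big)\beta+\mathbb E[N_D]\,\delta .$$

(b) With no golden requirement, for $1\le k\le n/2$,
$$\mathrm{Risk}_k\le\Big(1+r\sum_{j=1}^k j\big(2e^\varepsilon(1+\ln(1+rn))\big)^j\Big)\beta+\mathbb E[N_D]\,\delta_k .$$

*Proof.* Choosing the positions of the deleted records gives
$$\Pr[k_c(D)=j,\ \mathsf{scrub}(D,c)=S]=\binom nj\pi_c^j\,P^{n-j}(S)\,\mathbf 1\{c\in\mathcal C_{-S}\}. \tag{6}$$

(a) Let $\mathfrak D$ be the golden datasets. If $D$ is golden then so is $S$, and a work attaining $\pi$ has multiplicity at most one in $S$. With $B\sim\mathrm{Bin}(n,\pi)$, equations (4) and (6) give
$$\Lambda_1\le rn\pi\Pr[\mathrm{Bin}(n-1,\pi)\le1]=r\big(\Pr[B=1]+2\Pr[B=2]\big).$$
The first expression is at most $rn\pi$ and the second is at most $2r$. Apply Theorem 3.2.

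(b) Fix $j\le k$. Let $S\sim P^{n-j}$, $y_c=(n-j)\pi_c$ and $X=\max_{c\in\mathcal C_{-S}}y_c$. Since $n\le2(n-j)$, equations (4) and (6) give
$$\Lambda_j\le jr\,2^j\,\mathbb E[X^j]/j!.$$
As $\Pr[c\in\mathcal C_{-S}]\le e^{-y_c}$,
$$\mathbb E[e^X-1]\le\sum_c(e^{y_c}-1)e^{-y_c}\le\sum_c y_c\le rn .$$
Put $a=\ln(1+rn)$. By Markov's inequality, $X$ is stochastically dominated by $a+Y$, where $Y$ is a standard exponential variable. Thus
$$\mathbb E[X^j]/j!\le\sum_{i=0}^j a^i/i!\le(1+a)^j .$$
Apply Theorem 3.2. ∎

## 5 Most datasets protect all users with short descriptions

Section 4 averages over the dataset. But a provider samples only once, and users may learn something about the outcome. We now bound the risk for the dataset actually drawn.

We treat two sampling schemes together:

- random holdout from a golden corpus of $n$ records, with $\theta=q/(1-q)$;
- $n$ i.i.d. records, with $\theta=n\pi$, the largest expected multiplicity.

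For $L>0$, define
$$t=\big\lceil\sqrt{L/\varepsilon}\,\big\rceil,\qquad K=\max\{1,\theta\}\,t\,e^{2\sqrt{\varepsilon L}},$$
$$\kappa(L)=\beta+K(re^\varepsilon\beta+t\delta)+e^{\sqrt{\varepsilon L}}\,n\delta .$$

**Theorem 5.1.** For every fixed $(\mathsf u,\mathsf{aux})$ and every $L>0$,
$$\Pr_D\big[D\text{ is golden},\ \ \mathsf u\text{ is $\beta$-blameless for }D,\ \ \tau_D(\mathsf{SubSim}(\mathcal C))>\kappa(L)\big]\le e^{-L}.$$

For $\delta=0$ and fixed $\varepsilon,r,\theta$, we have $\kappa(L)=\beta\exp\big((2+o(1))\sqrt{\varepsilon L}\big)$ as $L\to\infty$, whatever the size of the dataset.

The proof shows that deleting a record expands the set of bad datasets by a large factor. The expansion persists for $t$ deletions, so the original set must be small.

*Proof.* For holdout, let every $\mu_s$ be the law of $D$. For i.i.d. data, let $\mu_s=P^{\max\{n-s,0\}}$. By (5) and (6), for all $s\ge0$, $c$ and $S'$,
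$$\Pr_{S\sim\mu_s}[k_c(S)=1,\ \mathsf{scrub}(S,c)=S']\le\theta\,\mu_{s+1}(S'). \tag{7}$$

Assign each $z\in\mathsf{SubSim}(\mathcal C)$ to the first work of $\mathcal C$ to which it is similar, in a fixed enumeration. For $J\subseteq\mathcal C$, let $\nu_S(J)$ be the $\tau_S$-probability that $z$ is assigned to a member of $J$. Each $\nu_S$ is a measure, and these measures obey (2).

Put $\alpha=re^\varepsilon\beta+t\delta$. Let $B_0$ be the set of datasets in the support of $\mu_0$ that satisfy the event in the theorem. By (1) and $\varepsilon(t-1)\le\sqrt{\varepsilon L}$, each $D\in B_0$ has
$$\nu_D(\mathcal C_D)\ge K\alpha+e^{\varepsilon(t-1)}n\delta. \tag{8}$$

Call a record *protected* if it has a source. Let $B_s$ consist of the datasets $S=D-T$ obtained from some $D\in B_0$ by deleting a set $T$ of $s$ protected records. All these datasets are golden.

If $w$ is a protected record of $D\in B_0$, then $D-w$ is the clean room for each source of $w$. Blamelessness therefore gives
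$$\nu_{D-w}(\mathcal C_{-D}\cup\mathrm{src}(w))\le r\beta. \tag{9}$$

*Little mass lies outside $S$.* Let $S=D-T\in B_s$ with $1\le s\le t$. The sets in (9), for $w\in T$, cover $\mathcal C_{-S}$. Also, $S$ is $s-1$ deletions from each such $D-w$. By (2),
$$e^\varepsilon\nu_S(\mathcal C_{-S})\le se^\varepsilon\big(e^{\varepsilon(s-1)}r\beta+\delta_{s-1}\big)\le s\,e^{\varepsilon(s-1)}\alpha. \tag{10}$$

*Much mass lies inside $S$.* Let $S=D-T\in B_s$ with $0\le s<t$, and define
$$\Phi(S)=e^\varepsilon\sum_{c\in\mathcal C_S}\nu_{\mathsf{scrub}(S,c)}(\{c\}).$$
Applying (2) to $\mathrm{src}(w)$ for each protected record $w$ of $S$ gives $\nu_S(\mathcal C_S)\le\Phi(S)+(n-s)\delta$. By (9) and (2), $\nu_D(\mathrm{src}(w))\le\alpha$ for each $w\in T$. Consequently
$$\nu_D(\mathcal C_D)-s\alpha\le\nu_D(\mathcal C_S)\le e^{\varepsilon s}\big(\nu_S(\mathcal C_S)+s\delta\big)\le e^{\varepsilon s}\big(\Phi(S)+n\delta\big).$$
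Together with (8), this yields
$$\Phi(S)\ge e^{-\varepsilon s}(K-s)\alpha. \tag{11}$$

*Expansion.* If $S\in B_s$ and $c\in\mathcal C_S$, then $k_c(S)=1$, the dataset $S'=\mathsf{scrub}(S,c)$ lies in $B_{s+1}$, and $c\in\mathcal C_{-S'}$. Regrouping by $(S',c)$ and using (7),
$$\sum_{S\in B_s}\mu_s(S)\,\Phi(S)\le\theta\sum_{S'\in B_{s+1}}\mu_{s+1}(S')\,e^\varepsilon\nu_{S'}(\mathcal C_{-S'}).$$
Apply (11) on the left and (10) on the right. For $0\le s<t$ we obtain
$$\mu_s(B_s)\le\theta\,e^{2\varepsilon s}\,\frac{s+1}{K-s}\,\mu_{s+1}(B_{s+1}).$$
Since $\mu_t(B_t)\le1$ and $K\ge t$,
$$\mu_0(B_0)\le\theta^te^{\varepsilon t(t-1)}\prod_{s=0}^{t-1}\frac{t-s}{K-s}\le\Big(\frac{\theta\,t\,e^{\varepsilon(t-1)}}{K}\Big)^t\le e^{-t\sqrt{\varepsilon L}}\le e^{-L}.\qquad∎$$

A description-length argument, as in [DFH+15], now lets the user be chosen *after* the dataset. Before sampling, fix $\beta$ and a prefix-free binary encoding of pairs $(\mathsf u,\mathsf{aux})$. The encoding may refer freely to the corpus and to any other information fixed in advance.

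**Corollary 5.2.** Let $\gamma\in(0,1)$. With probability at least $1-\gamma$ over $D$, the following holds for all pairs $(\mathsf u,\mathsf{aux})$ simultaneously. If $D$ is golden, $\mathsf u$ is $\beta$-blameless for $D$, and the pair has an $\ell$-bit encoding, then
$$\tau_D(\mathsf{SubSim}(\mathcal C))\le\kappa\big(\ell\ln2+\ln(1/\gamma)\big).$$

*Proof.* By Theorem 5.1, an $\ell$-bit pair fails with probability at most $\gamma2^{-\ell}$. Sum using Kraft's inequality. ∎

## 6 The bounds are tight

All our examples use one simple setting. The in-copyright works are $1,\dots,M$, and there is one public-domain work $0$. Each work is similar only to itself and stems only from itself, so $r=1$. The user outputs a single sample from the model.

Write $b\subseteq[M]$ for the set of in-copyright works in a dataset. Given $f_i(b)\ge0$ with $\sum_{i=1}^M f_i(b)\le\frac12$ for all $b$, define $\mathsf{Train}_f$ as follows. With probability $f_i(b)$ it returns the model that always outputs $i$. With the remaining probability it returns the model that always outputs $0$.

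**Lemma 6.1.**

(i) If $f_i(b)\le e^\varepsilon f_i(b')$ for all $i$ whenever $|b\triangle b'|=1$, then $\mathsf{Train}_f$ is $(\varepsilon,0)$-DP.

(ii) If $f_i(b)=x$ for $i\notin b$ and $f_i(b)=e^\varepsilon x+\delta$ for $i\in b$, then $\mathsf{Train}_f$ is $(\varepsilon,\delta)$-DP.

*Proof.* (i) Only the outcome $0$ needs checking. Put $F=\sum_if_i$. Since $F(b')\le1-F(b')$,
$$1-F(b)\le1-e^{-\varepsilon}F(b')\le(2-e^{-\varepsilon})(1-F(b'))\le e^\varepsilon(1-F(b')).$$

(ii) Changing $b$ by one element moves mass $(e^\varepsilon-1)x+\delta$ to a single outcome that already had mass at least $x$. An event can gain probability only if it contains that outcome. So an event of probability $p$ gains at most $(e^\varepsilon-1)p+\delta$. ∎

**Proposition 6.2.** In this setting, there are $(\varepsilon,\delta)$-DP algorithms with the following properties. Asymptotics are as $M\to\infty$.

(a) *Fixed data.* If $M(e^\varepsilon\beta+\delta)\le\frac12$, the user is $\beta$-blameless for $D=[M]$ and copies with probability $e^\varepsilon N_D\beta+N_D\delta$.

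(b) *Holdout.* Let $U=[M]$ and fix $q$. If $e^\varepsilon\beta/(1-q)+M\delta\le\frac12$, then
$$\mathrm{Risk}_1\ge(1-o(1))\big((1+\theta e^\varepsilon)\beta+\mathbb E[N_D]\,\delta\big).$$

(c) *No deduplication.* Let $\delta=0$ and $Me^\varepsilon\beta\le\frac12$. For $n=\lceil M\ln M\rceil$ uniform draws from $[M]$,
$$\mathrm{Risk}_1\ge(e^{-1}-o(1))\,e^\varepsilon\beta\ln n .$$

*Proof.* Use Lemma 6.1(ii). The user is $\beta$-blameless whenever $(M-|b|+1)x\le\beta$.

(a) Take $x=\beta$.

(b) Take $x=\beta/((1-q)M+M^{2/3}+1)$. By Chebyshev's inequality, $|b|\ge qM-M^{2/3}$ with probability $1-o(1)$. The user is then blameless and copies with probability
$$Mx+|b|\big((e^\varepsilon-1)x+\delta\big)\ge(1-o(1))\big((1+\theta e^\varepsilon)\beta+qM\delta\big).$$

(c) Take $x=\beta$. The user is blameless when $b=[M]$. By (6),
$$\mathrm{Risk}_1\ge e^\varepsilon\beta\sum_c\Pr[b=[M],\ k_c(D)=1]=e^\varepsilon\beta\,\frac nM\Pr[n-1\text{ draws miss exactly one work}].$$
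Since $Me^{-(n-1)/M}\to1$, the number of missed works converges in law to a Poisson variable of mean 1 [Fel68, Section IV.2]. ∎

**Theorem 6.3.** Fix $\varepsilon>0$. As $L\to\infty$, there is $M=\exp\big((2+o(1))\sqrt{\varepsilon L}\big)$ such that, for every $\beta\le1/(2M)$, some $(\varepsilon,0)$-DP algorithm has the following property. With probability greater than $e^{-L}$ over a uniformly random subset $D$ of $[M]$, the user is $\beta$-blameless for $D$ and
$$\tau_D(\mathsf{SubSim}(\mathcal C))\ge\beta\exp\big((2-o(1))\sqrt{\varepsilon L}\big).$$

So the constant 2 in Theorem 5.1 cannot be lowered. Appendix A gives the proof.

## 7 Discussion

### 7.1 Indemnification without deduplication

Cohen proposes that the provider pay whenever the copied work is too frequent in the training data. With a threshold of $k$ records, $\mathrm{Risk}_k$ is the risk left to a blameless user. For i.i.d. data and constant $k$ and $r$, Corollary 4.2(b) bounds it with only a polylogarithmic multiplier on $\beta$. The provider need not compute any copyright dependencies before training.

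### 7.2 What is still required?

Our gains come from uncertainty about the sample. A provider may publish its corpus, but a user who holds the exact list of sampled records may enjoy only Cohen's bound. Proposition 6.2(a) shows that this limitation is real, and Corollary 5.2 covers partial leaks. The term $\mathbb E[N_D]\,\delta$ is unavoidable by Proposition 6.2(b), so the provider must still choose $\delta$ accordingly. Finally, we inherit the problem that blamelessness cannot in general be checked.

## A Proof of Theorem 6.3

We build a large family of datasets. Each has a chain of nested sets in which held-out works become steadily rarer. Two datasets whose chains diverge early will be far apart, which lets a DP algorithm favor the last set of the correct chain. The rule of taking the first random set that fits is borrowed from the random partitions of [CKR01].

**Parameters.** For an integer $d\ge3$, put $\rho=2^d$ and
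$$m_j=\rho^{d-j}\quad(0\le j\le d),\qquad M=2m_0,\qquad t_j=\Big\lceil\frac{\ln m_{j-1}}{2\varepsilon}\Big\rceil\quad(1\le j\le d).$$
Then $t_1\ge\dots\ge t_d\ge1$ and $m_d=1$.

**Chains.** Draw independent uniformly random sets $R_{j,a}\subseteq[M]$ for $j\in[d]$ and $a\ge1$. For each $g\subseteq[M]$ of size $m_0$, let $V_0(g)=[M]$. Let $V_j(g)=V_{j-1}(g)\cap R_{j,a}$, where $a$ is the least index with
$$\big|(V_{j-1}(g)\cap R_{j,a})\setminus g\big|<m_j+t_j .$$
Such an index exists almost surely. Let $\mathcal G$ be the family of those $g$ for which
$$|V_j(g)\setminus g|=m_j\ \text{ for all }j,\qquad\text{and}\qquad|V_d(g)\cap g|\ge\frac{m_0}{2\rho}.$$

**The family is large.** Fix $g$ and a level $j$, and abbreviate $m=m_j$. Condition on the earlier levels, and suppose $|V_{j-1}(g)\setminus g|=\rho m$. Then $|V_j(g)\setminus g|$ has the law of $\mathrm{Bin}(\rho m,\frac12)$ conditioned to be less than $m+t_j$.

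The ratio $\binom{\rho m}{i+1}\big/\binom{\rho m}{i}=(\rho m-i)/(i+1)$ is at least 2 for $i<m$, and at most $\rho$ for $m\le i\le\rho m$. Hence
$$\sum_{i<m+t_j}\binom{\rho m}{i}\le\Big(1+\sum_{s=0}^{t_j-1}\rho^s\Big)\binom{\rho m}{m}\le\rho^{t_j}\binom{\rho m}{m}.$$
So the first condition defining $\mathcal G$ holds with probability at least $\rho^{-\sum_jt_j}$.

The chosen indices and that condition depend only on the sets $R_{j,a}\setminus g$. Given these sets, $|V_d(g)\cap g|\sim\mathrm{Bin}(m_0,2^{-d})$, with mean $m_0/\rho\ge64$. By Chebyshev's inequality, the second condition then holds with probability at least $\frac12$.

A uniform $D\subseteq[M]$ has size $m_0$ with probability at least $1/(M+1)$. By averaging, we can therefore fix the sets $R_{j,a}$ so that $\Pr[D\in\mathcal G]\ge e^{-L_d}$, where
$$L_d=\ln\rho\sum_jt_j+\ln(2M+2)=\frac{d(d+1)\ln^2\rho}{4\varepsilon}+O(\ln M)=(1+o(1))\frac{\ln^2M}{4\varepsilon} \tag{12}$$
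as $d\to\infty$.

**Diverging chains are far apart.** Suppose the chains of $g,g'\in\mathcal G$ first differ at level $j$. They chose different indices there, and by symmetry we may assume that $g'$ chose the smaller one. Then $g$ rejected the set $V=V_j(g')$. So $|V\setminus g|\ge m_j+t_j$, whereas $|V\setminus g'|=m_j$. Thus $|g'\setminus g|\ge t_j$. Since $|g|=|g'|$,
$$|g\triangle g'|\ge2t_j. \tag{13}$$

**The algorithm.** Put $\eta=\beta/(e^\varepsilon(d+2))$ and
$$f_i(b)=\eta\cdot\max\big\{e^{-\varepsilon|b\triangle g|}:\ g\in\mathcal G,\ i\in V_d(g)\big\},$$
with an empty maximum equal to $0$. Then $\sum_if_i(b)\le M\eta\le\frac12$. By the triangle inequality and Lemma 6.1(i), $\mathsf{Train}_f$ is $(\varepsilon,0)$-DP.

**The user is blameless for every $g\in\mathcal G$.** Let $i\in V_{j-1}(g)\setminus V_j(g)$. If $i\in V_d(g')$ for some $g'\in\mathcal G$, the two chains first differ at a level no later than $j$. By (13) and the monotonicity of the $t_j$,
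$$f_i(g)\le\eta\,e^{-2\varepsilon t_j}\le\eta/m_{j-1}.$$
At most $m_{j-1}$ such $i$ lie outside $g$, and exactly one element of $V_d(g)$ lies outside $g$. Hence
$$\sum_{i\notin g}f_i(g)\le(d+1)\eta\le\beta .$$
This verifies Definition 2.1 for $c\notin g$. For $c\in g$,
$$f_c(g\setminus\{c\})+\sum_{i\notin g}f_i(g\setminus\{c\})\le\eta+e^\varepsilon(d+1)\eta\le\beta .$$

**The user copies.** For $g\in\mathcal G$ and $i\in V_d(g)$, we have $f_i(g)=\eta$. Since $\rho=m_0^{1/d}$,
$$\tau_g(\mathsf{SubSim}(\mathcal C))\ge\frac{\eta\,m_0}{2\rho}=\beta M^{1-o(1)} .$$

Finally, given a large $L$, take the largest $d$ with $L_d<L$. By (12) and $\ln M=(d^2+1)\ln2$, we have $L_{d+1}/L_d\to1$. Hence $L_d=(1-o(1))L$ and $\ln M=(2+o(1))\sqrt{\varepsilon L}$. ∎
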